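# Universal Preemption Rules for Coded Multipath Communication: Two Slots Are Order-Optimal on Independent Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one packet is enough to refresh a receiver, preemption keeps the Age of Information (AoI) near its minimum without feedback or channel knowledge. We determine how much of this property survives when each update is encoded into $N$ packets, one per path, and $K\ge2$ of them are needed. Each path is an unknown stationary process of delivery opportunities, with no undetected erasures. It stores at most $L$ packets and observes only its own history. The *price* of a rule is the factor by which it may inflate age thresholds, relative to a bound that holds even for clairvoyant schedulers, with a factor 4 allowed in the violation probability. One rule must serve all channel laws and all thresholds of at least one update period.

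Let $n=N-K+1$. For independent paths, the optimal price is $\Theta(\log n)$ for every $L\ge2$. It is $(1+o(1))\log_2n$ if $L=\infty$ and $K\ge\ln^2n$, and $\Theta(n/\log n)$ if $L=1$ and $N<2K$. For arbitrarily dependent paths, it is $\Theta(n)$ for every $L$. The logarithmic lower bounds already hold for exponential service. The drop-oldest queue has infinite price for every fixed buffer size and update period.

## I. Introduction

Coded multipath communication protects an update against blockages by spreading it over $N$ paths, any $K$ of which suffice for decoding. For monitoring applications, the relevant metric is the AoI [1], the time since the generation of the freshest decoded update. If $K=1$, every path should simply replace its stored packet with the newest one. This rule has no parameter to tune, and its optimality for exponential service is a basic result of the field [2].

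Chiariotti, Soret and Popovski [3] showed that coding changes the picture, because a packet dropped on one path may be the one that its block needs. In their study of drop-oldest queues, buffers of size two or three often give better age percentiles than full preemption, and perform much like each other. All their coded configurations with $K\ge2$ also need an update period matched to the service rates. However, the right period depends on the rates of *all* paths, which no path can observe without feedback. This leaves two questions. What should replace preemption when the channels are unknown? How large a buffer does the replacement need?

We answer both by comparing all local scheduling rules over all stationary channel laws. The price of a rule, defined in Sec. III, bounds its loss at all age percentiles simultaneously. It is governed by $n=N-K+1$, the number of silent paths that prevents decoding. For $K\ge2$, our contributions are the following.

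- For independent paths, we give a two-slot rule with price $O(\log n)$. We prove that no buffer size improves this order, even for exponential service.
- For independent paths, unlimited buffers and $K\ge\ln^2n$, we find the leading constant: the optimal price is $(1+o(1))\log_2n$.
- For independent paths and $N<2K$, we show that the optimal one-slot price is $\Theta(n/\log n)$. The second slot thus gives an exponential improvement, while all further slots give at most a constant factor.
- For arbitrarily dependent paths, we show that the optimal price is $\Theta(n)$ at every buffer size. A deterministic one-slot rule with no parameters attains this order.

Sec. II reviews earlier work, and Sec. III gives the model and the main theorem. Sec. IV and Sec. V treat independent paths with short and unlimited buffers. Sec. VI treats dependent paths, and Sec. VII concludes.

## II. Related Work

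Bedewy, Sun and Shroff [2] proved that preemptive last-generated-first-served scheduling is age-optimal for exponential servers with replication. For coded updates, Buyukates and Ulukus [4] computed the mean age of specific schemes in distributed computing. The work closest to ours is [3], which derives latency and peak age distributions for the $D/M/(K,N)/L$ fork-join queue with given rates and the drop-oldest policy. It does not give a converse over scheduling rules.

With feedback, Feng and Yang [5] studied optimal restarts of a multi-packet update on one channel. Banerjee and Ulukus [6] recently obtained a factor-2 approximation of the minimum mean age on parallel erasure channels, also with feedback. One of their policies completes each update before starting the next, and we use the same idea to validate our benchmark. Competitive analysis of uncoded multi-user AoI scheduling appears in [7].

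Dependencies between packets have also been studied in online buffer management [8]. Emek *et al.* [9] and Mansour, Patt-Shamir and Rawitz [10] coordinate separate dropping decisions by giving all packets of a frame a common priority. Their objective is goodput, and we borrow the common-priority idea from them. Our priorities follow the dyadic hierarchy familiar from temporal layers in video coding [11]. Guessing an unknown scale at logarithmic cost goes back at least to radio broadcast protocols [12] and to the universal restart strategy of Luby, Sinclair and Zuckerman [13]. The summation over scales in Sec. V-A is in the spirit of the latter. We know of no earlier tight bounds on the age attainable by uncoordinated coded paths with unknown statistics.

## III. System Model

Throughout, $|I|$ is the length or measure of $I$, and $n=N-K+1$. Asymptotic notation refers to $n\to\infty$, with constants independent of $K$ and $L$.

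Time is measured in block periods, and block $g$ is generated at time $g=1,2,\dots$. It is encoded into $N$ packets, and one packet is offered to each path at that time. The block is decoded when $K$ distinct paths have delivered their packets. Block $0$ is known initially, and the age is
$$\theta(t)=t-\max\{g:\ g\text{ is decoded by time }t\}.$$

Path $j$ has a *trace* $S_j\subset\mathbb R$, a locally finite random set of delivery opportunities. At each positive $s\in S_j$, it can deliver one stored packet generated before $s$. The traces are jointly stationary. Three kinds will appear in the lower bounds:

- a *Poisson* trace of rate $\mu_j$, which gives the exponential server of [3];
- a trace of *period* $P$, equal to $Z+P\mathbb Z$ with $Z$ uniform on $[0,P)$;
- the empty trace of a *dead* path, which we count as Poisson with rate zero.

The model also covers Markov-modulated rates and heavy-tailed blockages. An erasure that the link detects is simply a missing opportunity. The undetected erasures allowed in [3] are not covered.

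A *local rule with $L$ slots* stores at most $L$ packets per path, including the one in service, and may reject, drop and reorder them. Its decisions on path $j$ up to time $t$ depend only on $j$, $K$, $N$, the clock, $S_j\cap(0,t]$, and a random seed $\omega$. The seed is shared by all paths and independent of the traces.

### A. The Benchmark

A path is *active* in an interval if it has an opportunity there. An interval is *full* if at least $K$ paths are active in it. Define the outage and violation probabilities
$$U(x)=\Pr\big((0,x]\text{ is not full}\big),\qquad V(x)=\limsup_{T\to\infty}\frac1T\int_0^T\Pr(\theta(t)>x)\,dt .$$
If $t>x$ and $\theta(t)\le x$, then $(t-x,t]$ is full. Hence $V(x)\ge U(x)$ for every policy, including centralized policies that know the future.

For $\rho\ge1$, a rule is *$\rho$-universal* for a class of trace laws if every law in the class satisfies
$$V(\rho x)\le4\,U(x)\qquad\text{for all }x\ge1. \tag{1}$$
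Thus, if any policy meets an age threshold $x\ge1$ with violation probability $\eta$, the rule meets $\rho x$ with violation probability at most $4\eta$. Its *price* is the infimum of such $\rho$. Let $\rho_L$ be the infimum of the prices of local rules with $L$ slots for independent traces. Let $\hat\rho_L$ be the same quantity for all jointly stationary traces.

To prove upper bounds, we cut time into *frames* $(a,a+Y]$, with $a=0,Y,2Y,\dots$. A frame *fails* if no block $g\ge a$ is decoded by time $a+Y$. If it does not fail, then $\theta\le2Y$ throughout the next frame. Therefore
$$V(2Y)\le\text{the upper long-run average of the frame failure probabilities.} \tag{2}$$

**Proposition 1.**

1. If $K=1$, full preemption is 2-universal.
2. For every $K$, a one-slot policy with instantaneous decoding feedback is 8-universal.
3. If $K\ge2$, the first-come-first-served drop-oldest queue has infinite price for independent traces, for every fixed $L\le\infty$ and every fixed update period.

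*Proof.* 1) An opportunity in $(t-x,t]$ gives $\theta(t)\le x+1\le2x$.

2) Let all paths keep the same block until it is decoded, and then accept the next block generated. Take frames made of two intervals of length $\lceil x\rceil$. If both are full, a new block is accepted during the first and decoded by the end of the second. By (2), $V(8x)\le2U(x)$.

3) Let the update period be $b$. Take $K-2$ paths of period 1 and two paths of period $P>b$, with the others dead, so that $U(P)=0$. If $L<\infty$, each packet is delivered within time $Lb$ or never. For $P>2Lb$, the phases of the two slow paths are more than $Lb$ apart with positive probability, and then nothing is decoded. If $L=\infty$, the slow queues are unstable and the age grows linearly. In both cases $V(x)>0$ for every $x$. ∎

The benchmark is therefore attainable up to constants with feedback. It is also attainable for one threshold $x$ known in advance, by preemption with period $\lceil x\rceil$. The price measures the cost of having neither feedback nor the right time scale.

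### B. Main Result

**Theorem 1.** Let $2\le K\le N$ and $r=\min(K,n)$.

**(a)** We have $\rho_1\ge r/(2\ln 8r)$, and $\rho_1\le32n/\lfloor\frac12\log_2n\rfloor$ if $n\ge4$. In particular, $\rho_1=\Theta(n/\log n)$ when $N<2K$.

**(b)** For $2\le L\le\infty$,
$$\frac{\lfloor\log_2n\rfloor-2}{72}\le\rho_L\le288\max(2,\lceil\log_2n\rceil).$$

**(c)** If $n\to\infty$ and $K\ge\ln^2n$, then $\rho_\infty=(1+o(1))\log_2n$.

**(d)** For $1\le L\le\infty$, we have $(n-1)/4\le\hat\rho_L\le16n$.

The lower bounds in (b) and (c) hold even if (1) is required only for independent Poisson traces. For that class, every one-slot local rule has price at least $c_0r^{1/3}/\ln N$, with an absolute constant $c_0>0$.

## IV. Analysis: Independent Paths with Short Buffers

The *level* $v(g)$ of a block is the exponent of the largest power of two dividing $g$. If $2^k$ divides $g$, every other block at distance less than $2^k$ has level below $k$.

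Our rules use *priority slots*. Such a slot holds one packet, and a new packet replaces the stored one unless the stored one has strictly higher priority. Service empties the slot. At each service, it therefore delivers the youngest of the highest-priority blocks offered since its previous service. Starting empty at time 0 only removes competitors, so we may use the two-sided trace when proving that a block is delivered.

### A. Delivery Probability for a Single Path

We will show that a path misses a suitable block hardly more often than it is silent for a time $x$. The following lemma reduces this comparison to a deterministic condition on the trace.

A nonempty stationary trace $S$ is almost surely unbounded in both directions. Write its points as $\cdots<s_{i-1}<s_i<\cdots$, and call $[s_{i-1},s_i)$ *gap $i$*. Fix $x,\ell>0$, $H>\max(x,\ell)$ and an integer $D\ge0$.

- A gap is *short* if its length is at most $\ell$, and a *break* otherwise.
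- A break followed by exactly $b$ short gaps before the next break has *weight* $1+\min(b,2D)$.
- A break is *obstructed* if it, or one of the $2D$ gaps before it, is longer than $H$.

**Lemma 1.** Let $h(t)\in[0,1]$ be a fixed measurable function of the shifted trace $S-t$. Suppose that:

(A) $h=1$ on gap $i$ whenever gaps $i-D,\dots,i+D$ are all short;

(B) the integral of $h$ over every unobstructed break of weight $c$ is at least $cx$.

Then
$$\mathbb E[1-h(0)]\le(1+\beta)\Pr(S\cap(0,x]=\emptyset),\qquad\beta=\frac{(2D+1)^2x}{H-x}.$$

*Proof.* Let $\chi(t)$ indicate that $S\cap(t,t+x]=\emptyset$, and put $f=1-h-(1+\beta)\chi$. We must show $\mathbb Ef(0)\le0$. If $S$ is empty or has no break, then $f\le0$.

Otherwise, divide the line into cycles, each consisting of a break and the short gaps that follow it. On a gap of length $G$, the integrals of $1-\chi$ and $\chi$ are $\min(G,x)$ and $(G-x)^+$. If the break of a cycle has weight $c$, then (A) applies to all but at most $c$ gaps of the cycle. Thus
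$$\int_{\rm cycle}(1-\chi-h)\le cx-\int_{\rm break}h .$$
The right side is at most 0 if the break is unobstructed, and at most $(2D+1)x$ in any case.

Let $X_i$ indicate that the break of cycle $i$ is longer than $H$. Every gap longer than $H$ is a break, so
$$\int_{\text{cycle }i}f\le(2D+1)x\sum_{a=0}^{2D}X_{i-a}-\beta(H-x)X_i. \tag{3}$$
The starting points of the cycles form a stationary point process of intensity at most $1/\ell$. We use two standard facts [14, Ch. 1]. Under its Palm distribution, the sequence of cycles is stationary. Moreover, $\mathbb E[f(0);\text{ a break exists}]$ equals the intensity times the Palm mean of the integral of $f$ over one cycle. By the first fact, the right side of (3) has Palm mean zero. The second fact completes the proof. ∎

### B. From One Path to the Whole Block

**Lemma 2.** Suppose that the traces are independent, and that the paths miss a given block independently. If path $j$ misses it with probability at most $(1+\beta)\Pr(S_j\cap(0,x]=\emptyset)$, then at least $n$ paths miss it with probability at most $e^{n\beta}U(x)$.

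*Proof.* Retain each miss independently with probability $1/(1+\beta)$. The number of retained misses is stochastically dominated by the number of paths inactive in $(0,x]$. It therefore reaches $n$ with probability at most $U(x)$. Given at least $n$ misses, at least $n$ are retained with probability at least $(1+\beta)^{-n}$. ∎

In our rules the paths randomize independently. Hence, if $h(g)$ bounds from below the probability that a path delivers $g$ by a given deadline, conditional on its trace, the two lemmas give
$$\Pr(g\text{ is not decoded by the deadline})\le e^{n\beta}U(x). \tag{4}$$

### C. The $L=1$ Case

**Upper bound in Theorem 1(a).** Let $n\ge4$ and $m=\lfloor\frac12\log_2n\rfloor$. Each path draws $u$ uniformly from $\{0,\dots,m-1\}$ and runs one slot with priority $\lfloor(v(g)-u)/m\rfloor$.

Given $x\ge1$, choose $y=2^k\in[4nx/m,\,8nx/m)$ and set $\ell=y2^{-m}$. Since $m^22^m\le4\cdot4^m\le4n$, we have $\ell\ge mx$. Take frames of length $2y$. The midpoint $g$ of a frame has level $k$, and its distance from the preceding multiple of $y2^m$ is $H=ay$ for an odd $a<2^m$. We apply Lemma 1 with $D=0$ and deadline $g+y$.

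If $g$ lies in a short gap, all other blocks of that gap have level below $k-m$. They have lower priority, so $g$ is delivered. This gives (A).

Suppose next that $g$ lies in the last $\ell$ time units of a break of length at most $H$. With probability $1/m$ we have $u\equiv k\pmod m$. In that case only multiples of $y2^m$ have higher priority than $g$, and none precedes $g$ in the break. The blocks after $g$ in the break have level below $k$, and hence lower priority. So $g$ is delivered, and we may set $h=1/m$ on this part of the break. Its integral is $\ell/m\ge x$, which gives (B).

Here $n\beta=nx/(H-x)\le2nx/H\le m/(2a)$. Successive frames run cyclically through the odd values of $a$. Separating $a\ge m$ from $a<m$, the average of $e^{m/(2a)}$ is at most
$$e^{1/2}+m2^{-m}e^{m/2}\le e^{1/2}+\frac1{e(\ln2-1/2)}<4 .$$
Equations (2) and (4) give $V(4y)\le4U(x)$, with $4y<32nx/m$. ∎

**Lower bound in Theorem 1(a).** A one-slot path that delivers $g$ must store it from time $g$ until the delivery. Its first opportunity after $g$ therefore cannot carry a newer block. We will also use the elementary bound
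$$|\mathcal G+[0,a]|\ge(a/b)\,|\mathcal G+[0,b]|,\qquad0<a\le b, \tag{5}$$
valid for every finite set $\mathcal G$. Below, the density of a random set means the lower limit of the expected fraction of $(0,T]$ that it covers.

Take a $\rho$-universal rule and put $P=2\rho$. In scenario 1, paths $1,\dots,K$ have period $P$ and the others are dead. Then $U(P)=0$, so $V(\rho P)=0$. If $\mathcal G$ is the set of decoded blocks, then $\mathcal G+[0,\rho P]$ has density one.

In scenario 2, keep the seed and the traces of paths $1,\dots,r$. Give $K-1$ other paths period 1, and let the rest be dead. The first $r$ paths behave exactly as in scenario 1, and every decoding needs one of them. Hence, for $g\in\mathcal G$, no newer block is decoded by $g+P$. The age exceeds $\rho$ on $\mathcal G+(\rho,2\rho]$, and (5) gives
$$\frac1{2\rho}\le V(\rho)\le4U(1)=4\Big(1-\frac1{2\rho}\Big)^r.$$
Thus $r\le2\rho\ln8\rho$, which implies $\rho\ge r/(2\ln8r)$. ∎

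**One slot with Poisson traces.** We repeat the comparison, assuming $\rho\le N$ without loss of generality. In scenario 1, give the $K$ paths rate $\mu$. Put
$$b=\frac{\rho\ln8K}{\mu},\qquad(\mu\Delta)^2=\frac1{8r\mu b},$$
with $\mu$ small enough that $\Delta\ge\rho$. Note that $\Delta\le b$. A union bound gives $U(b/\rho)\le1/8$, so $V(b)\le1/2$. Let $\mathcal G$ contain the blocks decoded within time $b$ of their generation. By (5), $\mathcal G+(\Delta,2\Delta]$ has density at least $\Delta/(2b)$.

Call $g\in\mathcal G$ exceptional if some path $j\le r$ has two opportunities in $(g,g+2\Delta]$. For each $j$, two such opportunities occur with probability at most $2\mu^2\Delta^2$. This is independent of whether a fixed other path among the first $K$ delivers $g$ within time $b$, which it does for at most $\mu$ blocks per unit time. The exceptional blocks therefore account for a fraction of time at most $2r\mu^3\Delta^3=\Delta/(4b)$.

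In scenario 2, keep paths $1,\dots,r$, give $K-1$ other paths a large Poisson rate, and let the rest be dead. The age exceeds $\Delta$ on $(g+\Delta,g+2\Delta]$ for every non-exceptional $g\in\mathcal G$. Applying (1) at $x=\Delta/\rho$ and letting the large rate tend to infinity yields
$$\frac\Delta{4b}\le4e^{-r\mu\Delta/\rho}.$$
Since $\ln(16b/\Delta)=O(\ln N)$, we obtain $r/(8\rho^3\ln8K)=O(\ln^2N)$. Hence $\rho\ge c_0r^{1/3}/\ln N$. ∎

### D. The $L=2$ Case

With one slot, a path must choose between keeping a block that the other paths will agree on and sending a fresh one. Two slots let it do both.

**The rule.** Let $m=\max(2,\lceil\log_2n\rceil)$. Each path draws $u$ uniformly from $\{0,\dots,m-1\}$ and runs two slots, both with priority $v(g)$.

- The *anchor* slot is offered every block.
- The *probe* slot is offered only the blocks with $v(g)\equiv u\pmod m$.
- Opportunities serve the two slots alternately, and a fair coin decides which goes first.

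**Upper bound in Theorem 1(b).** Given $x\ge1$, choose $y=2^k\in[18mx,36mx)$. Set $\ell=y/3$, $H=y2^{m-2}$ and $D=1$. Call a block $g$ *clean* if no block in $(g-2H,g)$ has a level greater than $v(g)$ and congruent to it modulo $m$.

Consider a frame $(a,a+4y]$. Its blocks $a+y$ and $a+2y$ have levels $k$ and $k+1$. If neither were clean, the interval $(a+y-2H,\,a+2y)$ would contain two multiples of $y2^m$, distinct because their levels differ modulo $m$. This is impossible, as its length is $y+2H\le y2^m$. Let $g$ be a clean one of the two blocks, with deadline $g+y$, and suppose that $g$ lies in gap $i$.

If gaps $i-1,i,i+1$ are short, the two consecutive anchor services surrounding $g$ are at most $2\ell<y$ apart. Block $g$ has the highest level between them, so it is delivered. This gives (A).

Now let $g$ lie in the last $\ell$ time units of an unobstructed break. With probability $1/(2m)$, we have $u\equiv v(g)\pmod m$ and $s_i$ serves the probe slot. The previous probe service was then at
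$$s_{i-2}\ge s_i-2H>g-2H .$$
Since $g$ is clean, the slot accepts it. No later block displaces it before $s_i\le g+\ell$. We may thus set $h=1/(2m)$ on this part of the break. Its integral is $y/(6m)\ge3x$, which gives (B).

Finally, $H\ge9\cdot2^mx$, so
$$n\beta=\frac{9nx}{H-x}\le\frac{9\cdot2^m}{9\cdot2^m-1}\le\frac{36}{35}<\ln4 .$$
By (4), every frame fails with probability at most $4U(x)$. As $8y<288mx$, we conclude that
$$\Pr(\theta(t)>288\,mx)\le4U(x)\qquad\text{for all }t\ge0,\ x\ge1. \tag{6}$$
This proves the bound for $L=2$, and hence for all larger $L$. ∎

Inequality (6) also controls every moment. If $\theta^*$ is a random variable with tail $U$, integration gives $\mathbb E\,\theta(t)^p\le(288m)^p\big(1+4\,\mathbb E(\theta^*)^p\big)$ for all $p>0$.

## V. Analysis: Independent Paths with Unlimited Buffers

### A. A Logarithmic Lower Bound

Fix a rule that is $\rho$-universal for independent Poisson traces. We may assume $\rho\le n$, since otherwise both lower bounds of this section hold.

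For an integer $2\le k\le K$, choose $K-k$ *helper* paths. Their rates are so high that all are active in a unit interval, except with probability $e^{-n}$. Choose a *pool* of $n$ further paths, and let the remaining $k-1$ be dead. In scenario $q$, exactly $q$ pool paths have rate $1/n$, and the other pool paths are dead. Inequality (1) holds for each choice of these $q$ paths, so we may average over a uniformly random choice.

Put $\Lambda=n^2$, and call block $g$ *timely* if it is decoded by $g+\Lambda$. Let $M_j(g)$ be the probability, given $\omega$, that pool path $j$ delivers $g$ by $g+\Lambda$ when its rate is $1/n$. Let $M(g)$ be the average of $M_j(g)$ over the pool. Because the rule is local, $M(g)$ does not depend on $q$. Counting opportunities gives the budget
$$\sum_{g\le T}M(g)\le(T+\Lambda)/n. \tag{7}$$

Let $X$ be the number of pool paths that deliver $g$ by $g+\Lambda$ in scenario $q$. Maclaurin's inequality bounds the average product of $q$ distinct entries of a nonnegative vector by the $q$-th power of their overall mean. Hence $\mathbb E[a^X\mid\omega]\le(1+(a-1)M(g))^q$ for $a\ge1$. A timely block needs $X\ge k$, so the Chernoff bound gives
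$$\Pr(g\text{ timely}\mid\omega)\le(ze^{1-z})^k\qquad\text{if }z=qM(g)/k\le1. \tag{8}$$

**Lower bound in Theorem 1(b).** Assume $n\ge8$. Take $k=2$, let $q$ range over the powers of two in $[8,n]$, and put $x_q=6n/q$. In scenario $q$,
$$U(x_q)\le e^{-6}+6e^{-21/4}+e^{-n}<1/8,$$
so $V(\rho x_q)\le1/2$. If $t>\rho x_q$ and $\theta(t)\le\rho x_q$, then $[t-\rho x_q,t]$ contains a timely block. The expected number of timely blocks up to $T$ is therefore at least $(1-o(1))T/(2\rho x_q)$ as $T\to\infty$. By (8),
$$(1-o(1))\frac{Tq}{12\rho n}\le\mathbb E\sum_{g\le T}\min\big(1,\,2q^2M(g)^2\big).$$

Divide by $q$ and sum over the $\lfloor\log_2n\rfloor-2$ scenarios. Splitting at $q=1/(\sqrt2M)$ gives two geometric series, and
$$\sum_q\min(1/q,\,2qM^2)\le4\sqrt2M\le6M .$$
Using (7) and letting $T\to\infty$, we obtain $\lfloor\log_2n\rfloor-2\le72\rho$. ∎

### B. The Sharp Lower Bound

The blocks that can be decoded in different scenarios essentially form nested sets. An entropy argument shows that nesting them by repeated halving is asymptotically the cheapest choice.

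**Lower bound in Theorem 1(c).** Fix $\varepsilon\in(0,1/2)$ and take $n$ large. Let $k=\lceil\ln^2n\rceil\le K$. For each integer $q\in[k^2,n]$, put $x_q=(1+\varepsilon)kn/q$. Below, $\gamma>0$ is a sufficiently small constant depending only on $\varepsilon$.

*Step 1: long stretches of light blocks are rare.* In scenario $q$, the number of pool paths active in $(0,x_q]$ is binomial with mean at least $(1+\varepsilon/2)k$. Hence $U(x_q)\le e^{-\gamma k}$.

Call $g$ *$q$-light* if $qM(g)\le(1-\varepsilon)k$. By (8), such a block is timely with conditional probability at most $qM(g)e^{-\gamma k}$. By (7), the expected number of timely $q$-light blocks up to $T$ is at most $(T+\Lambda)e^{-\gamma k}$.

Let $E_q$ be the set of $t\in(\rho x_q,T)$ such that all blocks in $[t-\rho x_q,t]$ are $q$-light. This set depends only on $\omega$. For $t\in E_q$, either $\theta(t)>\rho x_q$ or that interval contains a timely $q$-light block. Consequently, for large $T$,
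$$\mathbb E|E_q|\le5Te^{-\gamma k}+\Lambda(T+\Lambda)e^{-\gamma k}\le T/n^2. \tag{9}$$

*Step 2: a splitting tree.* Fix $\omega$ and an integer $T$. Put $b_q=(1+\varepsilon)\rho x_q$, $A=b_{k^2}/2$ and $B=b_n$. Starting from $(0,T)$, process each open interval $I$ as follows. If $|I|\le B$, stop. Otherwise, let $q$ be the smallest index with $b_q\le|I|$. Since $b_{q-1}/b_q\le1+\varepsilon$, this index satisfies $b_q\ge\min(|I|,2A)/(1+\varepsilon)$.

If all blocks in $I$ are $q$-light, stop and call $I$ *bad*. Otherwise, split $I$ at a block $g$ that is not $q$-light. This block satisfies
$$M(g)>\frac{(1-\varepsilon)k}q\ge\frac{\min(|I|,2A)}{\kappa n},\qquad\kappa=\frac{(1+\varepsilon)^3}{1-\varepsilon}\rho. \tag{10}$$
Each block is used at most once, so the procedure terminates. The bad intervals are disjoint, and at least a fraction $\varepsilon/2$ of each lies in its set $E_q$. By (9), their total length $T_{\rm bad}$ has mean at most $2T/(\varepsilon n)$.

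*Step 3: the entropy bound.* Let $F(a)=a\log_2(1+A/a)$. This function is increasing and lies between 0 and $2A$, so $F(a)+F(b)-F(a+b)\le2A$. In addition,
$$F(a)+F(b)-F(a+b)\le a\log_2\frac{a+b}a+b\log_2\frac{a+b}b\le a+b .$$
Splitting $I$ thus increases the sum of $F$ over the current intervals by at most $\min(|I|,2A)$. Every final interval that is not bad has length $a\le B$, and so has $F(a)\ge a\log_2(1+A/B)$. Summing over the splits and using (7) and (10),
$$\kappa(T+\Lambda)\ge(T-T_{\rm bad})\log_2(1+A/B)-2A .$$
Take expectations and let $T\to\infty$. Since $A/B=n/(2k^2)$,
$$\kappa\ge\Big(1-\frac2{\varepsilon n}\Big)\log_2\frac n{2k^2}=(1-o(1))\log_2n .$$
As $\varepsilon$ is arbitrary, the bound follows. ∎

### C. A Rule Attaining the Constant

**The rule.** Fix $D=2^d\ge8$ and $\delta=1/D$. Put $m=\lceil\log_2n\rceil$ and $Q=\lceil(1+\delta)\delta m/2\rceil$. Each path stores all packets and ignores its first $2D+1$ opportunities. It labels its opportunities cyclically modulo $D$, from a uniformly random starting label. A block $g$ is *eligible* at $s_i$ if
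$$g<s_i\le g+\delta2^{v(g)}\quad\text{and}\quad2^{v(g)+m}\ge s_i-s_{i-2D-1}.$$
At $s_i$, the path sends the following block, if it exists.

- With label 0, it sends the highest-level block in $[s_{i-D},s_i)$.
- With label 1, it sends the highest-level block in $[s_{i-1},s_i)$.
- With any other label, it draws a fresh uniform $J\in\{1,\dots,Q\}$ and sends the $J$-th youngest eligible block.

**Upper bound in Theorem 1(c).** Throughout, $m$ is large in terms of $D$ alone. Given $x\ge1$, let $y=2^k$ be the smallest power of two with $y\ge mx/(2(1-5\delta))$. Set $\ell=\delta^3y/2$ and $H=y2^m/(2D+1)$. Let $g$ be any positive multiple of $y$, with deadline $g+\delta y$, and suppose that it lies in gap $i$. For now, assume $s_{i-2D-1}>0$.

*Short gaps.* If gaps $i-D,\dots,i+D$ are short, the label-0 opportunities surrounding $g$ are at most $D\ell<\delta y$ apart. So $g$ is delivered, which gives (A).

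*Breaks of length at most $y$.* Block $g$ has the highest level in such a break. If it lies in the last $\ell$ time units, it is delivered in time whenever $s_i$ has label 1. We set $h=\delta$ there. The integral is $\delta\ell\ge\delta^4mx/4\ge(2D+1)x$.

*Unobstructed breaks longer than $y$.* Let the weight be $c$. The opportunities $s_i,\dots,s_{i+c-1}$ lie within $2D\ell=\delta^2y$ of $s_i$, and
$$y<s_{i+a}-s_{i+a-2D-1}\le y2^m,\qquad0\le a<c .$$
If $g$ lies in the last $(\delta-\delta^2)y$ time units of the break, it is eligible at all of them. At such an opportunity $s$, the number of younger eligible blocks is at most $R(s-g)$, where
$$R(\sigma)=\#\{b\ge1:\ v(b)>k-m,\ \ b<\sigma\le b+\delta2^{v(b)}\}.$$
Here we used $v(g+b)=v(b)$ for $0<b<y$.

Let $\sigma$ be uniform on $(0,\delta y)$. Fewer than $m$ levels can contribute to $R(\sigma)$, and all are below $k-d$. Almost surely, such a level $p$ contributes one exactly when the binary digit of $\sigma$ of weight $2^p$ is 1 and the next $d$ digits are 0. These events have probability $\delta/2$ and are independent for levels more than $d$ apart. Thus $R(\sigma)$ has mean at most $\delta m/2$ and variance at most $(2d+1)m$. Chebyshev's inequality gives
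$$\Pr(R(\sigma)\ge Q)\le\xi:=\frac{4(2d+1)}{\delta^4m}.$$

By the Bonferroni inequality, on the last $(\delta-\delta^2)y$ time units of the break we may take
$$h(t)=\Big[\frac{1-2\delta}Q\sum_{a=0}^{c-1}\mathbf 1\{R(s_{i+a}-t)<Q\}-\frac{c^2}{Q^2}\Big]^+ .$$
Its integral is at least
$$\frac{c\,\delta y}Q\Big((1-2\delta)(1-\delta-\xi)-\frac cQ\Big)\ge c(1-5\delta)\frac{2y}m\ge cx,$$
because $(1-2\delta)(1-\delta)/(1+\delta)>1-4\delta$. This completes (B).

Since $H\ge mx2^m/(4D+2)$, we have $n\beta\le1$. The probability that the trace is nonempty and $s_{i-2D-1}\le0$ tends to zero as $g\to\infty$. By (4), block $g$ is therefore decoded by $g+\delta y$, except with probability $eU(x)+o(1)$. In that case the age is at most $(1+\delta)y$ during the $y$ time units after the deadline. Hence $V((1+\delta)y)\le4U(x)$, and
$$\rho_\infty\le\frac{1+\delta}{1-5\delta}\lceil\log_2n\rceil$$
for all large $n$. Letting $D$ grow proves the claim. ∎

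## VI. Analysis: Dependent Paths

### A. A Rule with No Parameters

**Upper bound in Theorem 1(d).** Each path runs one slot with priority $v(g)$. For an interval $I$, let $\mathcal A(I)$ be its set of active paths, and define its surplus as
$$\psi(I)=(\#\mathcal A(I)-K+1)^+\le n .$$
Let $g$ be an odd multiple of a power of two $y$. Write $I=(g-y,g+y]$, with halves $I_-$ and $I_+$. Every path active in both halves delivers $g$ by $g+y$. If $g$ is not decoded by then, at most $K-1$ paths are active in both, and so
$$\psi(I)\ge\psi(I_-)+\psi(I_+). \tag{11}$$
Indeed, this follows from inclusion-exclusion when both terms on the right are positive, and from monotonicity otherwise.

Choose powers of two $w\in[x,2x)$ and $J\in[2n,4n)$, and take frames of $J$ cells of length $w$. If a frame fails, (11) applies at every step of its repeated bisection into cells. The surpluses of the cells then sum to at most $n$, so at least half of the cells are not full. By Markov's inequality, this has probability at most $2U(x)$. Equation (2) gives $V(16nx)\le2U(x)$. ∎

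### B. A Linear Lower Bound

**Lower bound in Theorem 1(d).** Let $q=n-1$. We may assume $q\ge4$. Fix any local rule, and designate $q$ paths, numbered $1,\dots,q$, as slow. Put $P=(2q)^{2q}$. For $s>0$, let $\lambda_j(s)$ be the age of the packet that slow path $j$ sends at time $s$ when its trace is $s+P\mathbb Z$. Set $\lambda_j(s)=\infty$ if it sends nothing.

The $2q$ intervals $[w,qw]$, with $w=(2q)^i$ and $0\le i<2q$, are disjoint. Hence one of these values of $w$ satisfies, along a sequence $T\to\infty$,
$$\sum_{j=1}^q\frac1T\int_0^T\Pr\big(\lambda_j(s)\in[w,qw]\big)\,ds\le\frac12. \tag{12}$$

Let $Z$ be uniform on $[0,P)$. Give slow path $j$ the trace $Z+jw+P\mathbb Z$. Give $K-2$ of the other paths the trace $Z+\mathbb Z$. The last two paths also use $Z+\mathbb Z$, except that they are blocked on $(s,s+qw]$ for every $s\in Z+P\mathbb Z$. These traces are jointly stationary. Every interval of length $2w$ contains opportunities of either the last two paths or two slow paths, so $U(2w)=0$.

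Call a positive $s\in Z+P\mathbb Z$ *quiet* if $\lambda_j(s+jw)\notin[w,qw]$ for all $j$. By (12), along the chosen sequence, the expected fraction of quiet points is at least $1/2-o(1)$. During the blockage following a quiet $s$, any block sent by slow path $j$ is either older than $s$ or lies in $(s+(j-1)w,\,s+jw)$. No two slow paths send the same block $g\ge s$, so no such block is decoded by $s+qw$.

Thus $V(qw/2)>0$. A $\rho$-universal rule has $V(2w\rho)=0$, which forces $\rho>q/4$. This completes the proof of Theorem 1. ∎

## VII. Conclusion

We have characterized the cost of scheduling coded updates without feedback or channel knowledge. On independent stationary paths, two slots achieve the optimal logarithmic order, while one slot is exponentially worse when $N<2K$. This gives a counterpart, over all local rules, to the observation in [3] that the second buffer position matters much more than the third. Under arbitrary dependence, buffering no longer changes the order of the price.

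The explicit constants have not been optimized, and the separations are asymptotic in $n$. For the short codes studied in [3], our best guarantee is the bound $16n$ of Sec. VI-A. Our results concern the distribution of the age over time, for separately encoded blocks on single-hop paths without undetected erasures. They leave open the leading constant for $L=2$, the one-slot price when $K$ is much smaller than $n$, and the exact one-slot order for exponential service.
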